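# On the Converse of the Ornstein–Uhlenbeck Representation of the Smoothing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a continuous-time linear Gaussian model, the smoothing error is an Ornstein–Uhlenbeck process. We ask which nonlinear models retain any of this structure. The signal is a smooth, uniformly elliptic diffusion observed in white noise, subject to growth and observability conditions. The sensor is affine, or componentwise monotone, or injective with a Jacobian that converges at infinity. We prove that the smoothing error on one fixed interval is a reciprocal process if and only if the model is of Beneš–Yau type. Its bridges are then Ornstein–Uhlenbeck bridges that do not depend on the data. For a deterministic initial state, the same models are exactly those with a Markov error. For a stationary signal, the error is Markov if and only if it is Gaussian, and if and only if the model is linear Gaussian.

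## 1. Introduction

A reconstruction of a hidden trajectory is useful only together with a description of its error. We study this error, on a fixed interval $[0,t]$, in the model
$$dX_s=f(X_s)\,ds+b(X_s)\,dV_s,\qquad dY_s=h(X_s)\,ds+dW_s,\quad Y_0=0. \tag{1.1}$$
Here $V$ and $W$ are Brownian motions, the signal $X$ takes values in $\mathbb R^d$, and the observation $Y$ takes values in $\mathbb R^m$. With $\mathcal Y_t=\sigma(Y_s:s\le t)$, the *smoother* and the *smoothing error* are
$$\mu_s=E[X_s\mid\mathcal Y_t],\qquad \xi_s=X_s-\mu_s\qquad(0\le s\le t).$$

For linear Gaussian models, the dynamics of $\xi$ were studied by Badawi, Lindquist and Pavon (1979) and Bello et al. (1986). Kurisaki (2026, Theorem 3.7) gave a rigorous treatment that allows singular covariances. When $f(x)=ax$, $b=I_d$ and $h(x)=cx$, the error has the law of an Ornstein–Uhlenbeck (OU) process
$$d\eta_s=(a+\phi(s))\eta_s\,ds+d\tilde V_s,\qquad \dot\phi=-\phi^2-a^\top\phi-\phi a+c^\top c,\quad \phi(t)=0. \tag{1.2}$$
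For nonlinear models, the conditional signal is a diffusion whose drift depends on the data (Kim and Mehta, 2019; Anderson et al., 2021). The law of $\xi$ is then a mixture over all data sets.

In this paper we ask the converse question: for which models is the smoothing error a Markov process, or a Gaussian process? The sharpest answer concerns a weakening of the Markov property. A process is *reciprocal* if, for all $s<u$, its paths inside and outside $[s,u]$ are conditionally independent given its values at $s$ and $u$. Every Markov process is reciprocal (Léonard, Rœlly and Zambrini, 2014, Proposition 2.3).

We call (1.1) a *Beneš–Yau model* if $bb^\top$ is constant and, in linear coordinates in which $bb^\top=I_d$,
$$h\text{ is affine},\qquad \Omega:=\nabla f-\nabla f^\top\text{ is constant},\qquad U:=\tfrac12(|f|^2+\operatorname{div}f)\text{ is a polynomial of degree}\le2. \tag{1.3}$$
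Here $(\nabla f)_{ij}=\partial_jf_i$. We work under the regularity, observability and sensor assumptions (A1)–(A3) of Section 3. Our main theorem states that $\xi$ is reciprocal exactly for Beneš–Yau models, and that a Gaussian error also forces a Beneš–Yau model. If the signal has an invariant law with a finite mean, only linear models remain.

The conditions (1.3) come from the theory of finite-dimensional filters. Beneš (1981) and Yau (1994) showed that they yield such filters. Yau and Hu (2005) showed that they are necessary for a finite-dimensional estimation algebra of maximal rank; see Kang, Dong and Yau (2026) for lower rank. Our sufficiency proof combines Beneš's change of measure with that of Kurisaki. The main contribution is necessity, which to our knowledge is new. It assumes no finite dimensionality and uses only the law of the error for one value of $t$.

The quantities $bb^\top$, $\Omega$ and $\nabla U$ are essentially the characteristics by which Krener (1988) and Clark (1991) describe the bridges of a diffusion; see also Rœlly and Thieullen (2005). Their theory applies to $\xi$ for each fixed data set. It does not settle our question, because a mixture of Markov laws with different bridges can be Markov. Indeed, the signal itself is such a mixture of its conditional laws.

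We do not treat degenerate or time-dependent coefficients. For sensors outside (A3), we obtain only necessary conditions (Remark 1).

Section 2 presents a scalar example and the idea of the proof. Section 3 proves the classification, and Section 4 draws the consequences for Markov and Gaussian errors. Section 5 lists applications.

## 2. One-dimensional Case

Consider Beneš's model
$$dX_s=\tanh(X_s)\,ds+dV_s,\qquad dY_s=X_s\,ds+dW_s .$$
Started from $x$, the signal has density $e^{-t/2}\cosh X_t/\cosh x$ with respect to Brownian motion (cf. Benjamini and Lee, 1997). We may therefore realize it as $X_s=X_0+\varsigma s+V_s'$. Here $P(\varsigma=\pm1\mid X_0)\propto e^{\pm X_0}$, and $V'$ is a Brownian motion independent of $(X_0,\varsigma)$.

Given $(X_0,\varsigma)$, the model is linear, and $\phi(s)=-\tanh(t-s)$. The solution $\eta$ of (1.2) with $\eta_0=0$ has covariance
$$\gamma(s,u)=\frac{\sinh(s\wedge u)\cosh(t-s\vee u)}{\cosh t}.$$
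The linear theory gives
$$X_s=X_0+\varsigma s+\int_0^t\gamma(s,u)\{dY_u-(X_0+\varsigma u)\,du\}+\eta_s,$$
with $\eta$ independent of $(X_0,\varsigma,Y)$. Put $D=\varsigma-E[\varsigma\mid\mathcal Y_t]$. Evaluating the integrals and subtracting the conditional mean, we find
$$\xi_s=\eta_s+\alpha(s)\xi_0+\beta(s)D,\qquad \alpha(s)=\frac{\cosh(t-s)}{\cosh t},\quad\beta(s)=\frac{\sinh s}{\cosh t}. \tag{2.1}$$

The process $\eta+\alpha\xi_0$ solves (1.2). Since $\beta=\gamma(\cdot,t)$, adding $\beta D$ reweights its law by a function of the endpoints only. Thus $\xi$ has OU bridges, and it is Markov when $X_0=0$. In that case it is not Gaussian, by Cramér's decomposition theorem, because $D$ is bounded and nonconstant. A Markov error therefore does not force a linear model.

The idea of the converse is as follows. Shift the signal by a function supported in a short interval, and keep $Y$ fixed. If $\xi$ is reciprocal, the likelihood ratios of shifts on disjoint intervals are conditionally uncorrelated given $\xi$. For rapidly oscillating shifts, these ratios have limits of the form $\exp\int\zeta_s\,ds$ with $\zeta$ continuous. A continuous process whose values at distinct times are conditionally uncorrelated has zero conditional variance. Three choices of oscillation will give the three conditions in (1.3).

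## 3. Dynamics of the error process

We assume (A1) throughout, and mention (A2) and (A3) where they are used.

**(A1)** The functions $f,b,h$ are smooth, and their derivatives of each order $\ge1$ are bounded. The $d\times d$ matrix $b$ is bounded, and $bb^\top$ is uniformly positive definite. The elements $X_0,V,W$ are independent, and $Ee^{p|X_0|}<\infty$ for all $p$.

**(A2)** There is no $v\neq0$ such that $v\cdot\mu_s$ is deterministic for every $s\in(0,t)$.

**(A3)** One of the following holds:

- (a) $h$ is affine;
- (b) $h_i(x)=g_i(c_i\cdot x)$, with monotone functions $g_i$ and linearly independent vectors $c_1,\dots,c_m$;
- (c) $h$ is injective, and $\nabla h(x)$ converges as $|x|\to\infty$.

Condition (A2) is an observability condition. We have $\operatorname{Cov}(\mu_s,Y_u)=\int_0^u\operatorname{Cov}(X_s,h(X_r))\,dr$, so (A2) holds whenever the columns of the matrices $\operatorname{Cov}(X_s,h(X_r))$ span $\mathbb R^d$. In particular, for $d=m=1$, every nonconstant monotone sensor satisfies (A2) and (A3).

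By Gronwall's lemma, $X^*=\sup_{s\le t}|X_s|$ has all exponential moments. We write $\hat A=E[A\mid\mathcal Y_t]$ and $\bar A=E[A\mid\xi]$, and $\xi_I$ is the restriction of $\xi$ to $I$. Integrals without limits run over $[0,t]$.

We first need a version of the smoother that is continuous in the data. Let $\mathcal C$ be the space of continuous paths $y:[0,t]\to\mathbb R^m$ with $y_0=0$, and put
$$Z(y)=\exp\Big(y_t\cdot h(X_t)-\int y_s\cdot dh(X_s)-\frac12\int|h(X_s)|^2ds\Big),\qquad\pi_y(A)=\frac{E[AZ(y)]}{E[Z(y)]}.$$

**Proposition 3.1.**

1. *For $A\in L^2(\sigma(X))$, we have $\hat A=\pi_Y(A)$, and $y\mapsto\pi_y(A)$ is continuous. The law of $Y$ has full support in $\mathcal C$.*
2. *For each $y$, the path $\mu_s(y):=\pi_y(X_s)$ is absolutely continuous.*
3. *For $0<s<u\le t$, the law of $(\xi_s,\xi_u,Y)$ is equivalent to the product of Lebesgue measure on $\mathbb R^{2d}$ and the law of $Y$.*

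*Proof.* The identity in (1) is the robust Kallianpur–Striebel formula (Clark and Crisan, 2005; Bain and Crisan, 2009, Chapter 5). The law of $Y$ is equivalent to Wiener measure. The semimartingale $h(X)$ has a bounded diffusion coefficient and a drift bounded by $C(1+X^*)$. Hence $y\mapsto Z(y)$ is continuous into $L^2$.

For (2), martingale representation gives $Z(y)=E[Z(y)\mid X_0]+\int\psi\cdot dV$. Therefore
$$E[Z(y)X_s]=E[Z(y)X_0]+\int_0^sE[Z(y)f(X_r)+b(X_r)\psi_r]\,dr.$$

For (3), the law of $(X_s,X_u)$ is equivalent to Lebesgue measure by uniform ellipticity. This remains true under $\pi_y$, and after translation by $(\mu_s(y),\mu_u(y))$. ∎

The next lemma converts measurability with respect to the error into a condition on the coefficients.

**Lemma 3.2.** *Let $g:\mathbb R^d\times\mathcal C\to\mathbb R$ be continuous, and let $0<s<u<t$. If $g(X_s,Y)$ is almost surely a function of $(\xi_s,\xi_u)$, then $g(x+\mu_s(y),y)$ does not depend on $y$. If $g$ is a function of $x$ alone, the hypothesis holds for all such $s,u$, and (A2) holds, then $g$ is constant.*

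*Proof.* By Proposition 3.1(3), there is a function $G$ with $g(x+\mu_s(y),y)=G(x,x')$ for almost all $(x,x',y)$. Fubini's theorem, continuity and full support give the first claim.

For the second, the periods of $g$ form a closed subgroup of $\mathbb R^d$. This subgroup contains the connected sets $\{\mu_s(y)-\mu_s(0):y\in\mathcal C\}$, each of which contains $0$. The identity component of a closed subgroup of $\mathbb R^d$ is a linear subspace. By (A2), that subspace is $\mathbb R^d$. ∎

We will use the following consequence of the definition of reciprocity.

> **(★)** If $\xi$ is reciprocal, a random variable that is measurable with respect to both $\xi_{[0,s]}$ and $\xi_{[s,u]}$ is a function of $(\xi_s,\xi_u)$.

Indeed, given $(\xi_s,\xi_u)$, such a variable is independent of itself.

**Proposition 3.3.** *Assume (A2). If $\xi$ is reciprocal or Gaussian, then $bb^\top$ is constant.*

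*Proof.* By Proposition 3.1(2), the quadratic variation of $\xi$ is $\int_0^\cdot bb^\top(X_r)\,dr$. In the reciprocal case, differentiate it at $s$ from the left and from the right. Then (★) and Lemma 3.2 apply to each entry of $bb^\top$.

In the Gaussian case, each entry of the quadratic variation is a limit in probability of quadratic forms in Gaussian variables. It is therefore of the form $\lambda_0+\sum_i\lambda_i(N_i^2-1)$ with independent standard normal $N_i$ (Janson, 1997, Chapter 6). Since it is bounded, it is constant. Thus $bb^\top(X_s)$ is deterministic, and $X_s$ has full support. ∎

From now until Theorem 3.11, we suppose that $bb^\top$ is constant. By a linear change of coordinates and Lévy's theorem, we may take $b=I_d$. This preserves (A1)–(A3). Let $L=f\cdot\nabla+\frac12\Delta$. Inside integrals, functions without an argument are evaluated at $X_s$.

For a compact interval $I\subset(0,t)$, let $\mathcal K_I$ be the set of smooth $k:[0,t]\to\mathbb R^d$ supported in the interior of $I$. Write $\delta_kg=g(X_s+k_s)-g(X_s)$, and set
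$$\Lambda_k=\exp\Big(\int(\delta_kf-\dot k)\cdot dV+\int\delta_kh\cdot dW-\frac12\int\big(|\delta_kf-\dot k|^2+|\delta_kh|^2\big)ds\Big).$$
The integrands are bounded. By Girsanov's theorem, the law of $(X+k,Y)$ under $\Lambda_kP$ is the law of $(X,Y)$ under $P$. Since $\xi=X-\mu(Y)$, it follows that
$$E[G(\xi,Y)\Lambda_k]=E[G(\xi-k,Y)]\qquad\text{whenever }G(\xi,Y)\in L^2. \tag{3.1}$$

In the next lemma, $\equiv$ means equality up to a deterministic additive constant depending on $k$.

**Lemma 3.4.** *Let $T_k=\int\Omega k\cdot dV-\int k\cdot Lf\,ds+\int\nabla h\,k\cdot dW$. Then, in $L^2$,*
$$\frac{d}{d\epsilon}\Lambda_{\epsilon k}\Big|_{\epsilon=0}=T_k-\hat T_k-\int\dot k\cdot d\xi. \tag{3.2}$$
*Moreover,*
$$\log\Lambda_k+\int\dot k\cdot d\xi\equiv\int\!\!\int_0^1r\,\dot k_s\cdot\Omega(X_s+rk_s)k_s\,dr\,ds+\mathcal R_k, \tag{3.3}$$
*where $\mathcal R_k\to0$ in probability as $\|k\|_{L^2}\to0$. If $\Omega$ is constant, then $\log\Lambda_k+\int(\dot k-\Omega k)\cdot d\xi\equiv\mathcal R_k'$, where*
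$$\mathcal R'_k=\int\delta_kh\cdot dW-\int\Big(\delta_kU+\frac12|\delta_kh|^2\Big)ds+E\Big[\int k\cdot\nabla U\,ds-\int\nabla h\,k\cdot dW\,\Big|\,\mathcal Y_t\Big]. \tag{3.4}$$
*For every $p$, the moments $Ee^{p|\mathcal R_k|}$ and $Ee^{p|\mathcal R'_k|}$ are bounded on $L^2$-bounded sets of $k$.*

The proof is a computation with Itô's formula, given in Appendix B.

Consider a continuous process $\zeta_s=g_s(X_s,Y)$ such that each $g_s$ is continuous and $\sup_s|\zeta_s|\le C(1+X^*)$. We call $\zeta$ *attainable* if the following holds for every compact interval $I\subset(0,t)$. There are $k_n\in\mathcal K_I$ tending weakly to $0$ in $L^2[0,t]$, constants $C_n>0$ and a constant matrix $K$ such that
$$\tilde\Lambda_n:=C_n\Lambda_{k_n}\exp\Big(\int(\dot k_n-Kk_n)\cdot d\xi\Big)\ \longrightarrow\ \mathcal E_I:=\exp\int_I\zeta_s\,ds\qquad\text{weakly in }L^2(P).$$
The central step of the proof is the following lemma.

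**Lemma 3.5.** *Suppose that $\xi$ is reciprocal or Gaussian, and let $\zeta$ be attainable. Then $\zeta_s$ is almost surely a function of $(\xi_s,\xi_u)$ for all $0<s<u<t$.*

*Proof.* **Step 1.** We show that $\bar{\mathcal E}_I$ is a function of $\xi_I$, and that it is constant in the Gaussian case.

Suppose that $\xi$ is reciprocal, and let $k\in\mathcal K_I$. Take a bounded function $G_1$ of $\xi_I$ and a bounded function $G_2$ of the path outside $I$. Let $G_2'$ be the conditional expectation of $G_2$ given the values of $\xi$ at the ends of $I$, and let $\lambda=E[\Lambda_k\mid\xi_I]$. Using (3.1) and reciprocity,
$$E[\Lambda_kG_1G_2]=E[G_1(\xi-k)G_2]=E[G_1(\xi-k)G_2']=E[\lambda G_1G_2']=E[\lambda G_1G_2].$$
Thus $\bar\Lambda_k=\lambda$. It follows that $E[\tilde\Lambda_n\mid\xi]$ is a function of $\xi_I$, and so is its weak limit $\bar{\mathcal E}_I$.

Suppose that $\xi$ is Gaussian. For $\ell$ in the closed linear span of $\xi$, write $e(\ell)=\exp(\ell-\frac12E\ell^2)$. By (3.1), $\bar\Lambda_k$ is the density of the law of $\xi-k$ with respect to that of $\xi$. The Cameron–Martin theorem then gives $\bar\Lambda_{\epsilon k}=e(\epsilon\ell_k)$ for some $\ell_k$, and (3.2) identifies
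$$\ell_k=E[T_k-\hat T_k\mid\xi]-\int\dot k\cdot d\xi.$$
Consequently,
$$E[\tilde\Lambda_n\mid\xi]=E[\tilde\Lambda_n]\,e(\ell'_n),\qquad\ell'_n=E[T_{k_n}-\hat T_{k_n}\mid\xi]-\int Kk_n\cdot d\xi.$$
The last integral is $\int Kk_n\cdot dX$ minus its conditional mean. Hence $\ell'_n$ is the image of $k_n$ under a bounded linear map $L^2[0,t]\to L^2(P)$, and $\ell_n'\to0$ weakly. Therefore $e(\ell_n')$ is bounded in $L^2$, and
$$E[e(\ell_n')e(\ell)]=\exp E[\ell_n'\ell]\to1\qquad\text{for every }\ell.$$
The variables $e(\ell)$ are total in $L^2(\sigma(\xi))$, so $e(\ell_n')\to1$ weakly. Thus $\bar{\mathcal E}_I$ is constant.

**Step 2.** By Step 1, $\mathcal E_I-\bar{\mathcal E}_I$ is a function of $(\xi_I,Y)$. Let $J$ be disjoint from $I$, and let $k\in\mathcal K_J$. For bounded $G$, (3.1) gives
$$E[(\mathcal E_I-\bar{\mathcal E}_I)G(\xi)\Lambda_k]=E[(\mathcal E_I-\bar{\mathcal E}_I)G(\xi-k)]=0.$$
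By truncation, $\mathcal E_I-\bar{\mathcal E}_I$ is orthogonal to each $\tilde\Lambda_n$ associated with $J$. It is therefore orthogonal to $\mathcal E_J-1$.

As $I$ shrinks to $s$, we have $(\mathcal E_I-1)/|I|\to\zeta_s$ in $L^2$. Shrinking both intervals gives
$$E[(\zeta_s-\bar\zeta_s)\zeta_r]=0\qquad(r\ne s).$$
Letting $r\to s$ yields $\zeta_s=\bar\zeta_s$. Thus $\zeta_s$ is the limit of $(\bar{\mathcal E}_I-1)/|I|$, both along $I=[s-\epsilon,s]$ and along $I=[s,s+\epsilon]$. In the Gaussian case it is constant. In the reciprocal case (★) applies. ∎

We now choose the shifts. Below, $p$ is a smooth function of period $1$ that vanishes near the integers. For $I=[s_1,s_2]$, we put
$$p_n(s)=p\big(n(s-s_1)/|I|\big)1_I(s).$$
The first choice consists of small, fast loops, a device familiar from the approximation of stochastic equations (McShane, 1972).

**Proposition 3.6.** *Assume (A2). If $\xi$ is reciprocal or Gaussian, then $\Omega$ is constant.*

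*Proof.* For $i\ne j$, take $p$ with values in the $(i,j)$ coordinate plane and with $\int_0^1\dot p^{\,i}p^j\,dr=1$. Let $k_n=(|I|/n)^{1/2}p_n$. Then $k_n\to0$ uniformly, and $\dot k_nk_n^\top$ is uniformly bounded and periodic on $I$.

The double integral in (3.3) therefore converges boundedly to $\int_I\Omega_{ij}(X_s)\,ds$. By Lemma 3.4, the process $\Omega_{ij}(X_s)$ is attainable, with $K=0$. Now apply Lemmas 3.5 and 3.2. ∎

The second choice consists of tall, thin spikes. It gives the next lemma, which is proved in Appendix B.

**Lemma 3.7.** *Suppose that $\Omega$ is constant. Let $v\in\mathbb R^d$, let $\kappa$ be a limit point of $h(Rv)/R$ as $R\to\infty$, and put $\varphi=\kappa-\nabla h\,v$. Then $\zeta_s=\frac12|\pi_Y(\varphi(X_s))|^2$ is attainable.*

**Proposition 3.8.** *Assume (A2) and (A3). If $\xi$ is reciprocal or Gaussian, then $h$ is affine.*

*Proof.* Fix $s\in(0,t)$. By Proposition 3.6 and Lemmas 3.7, 3.5 and 3.2, there is a constant $r\ge0$, depending on $v$ and $\kappa$, such that
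$$|\pi_y(\varphi(X_s))|^2=r\qquad\text{for all }y\in\mathcal C. \tag{3.5}$$
For smooth $y$, we have
$$Z(y)=w\exp\int\dot y\cdot h\,ds,\qquad w=\exp\Big(-\frac12\int|h|^2ds\Big).$$
This allows us to use the uniqueness of Laplace transforms, in the form of Lemma A.1.

*Case (b).* Fix $i$, and choose $v$ with $c_j\cdot v=1$ for $j=i$ and $c_j\cdot v=0$ otherwise. The only nonzero component of $\varphi$ is $\kappa_i-g_i'(c_i\cdot x)$. By (3.5) and continuity in $y$, the quantity $\pi_y(g_i'(c_i\cdot X_s))$ equals a constant $\lambda$. Lemma A.1 gives
$$E\big[(g_i'(c_i\cdot X_s)-\lambda)w\mid h(X)\big]=0.$$
The quadratic variation of $h_i(X)$ determines $|g_i'(c_i\cdot X_s)|$, and $g_i'$ does not change sign. The variable inside the conditional expectation is thus a function of the path $h(X)$, so it vanishes. Since $X_s$ has full support, $g_i'=\lambda$ everywhere.

*Case (c).* Let $c$ be the limit of $\nabla h$ at infinity. Then $\kappa=cv$, and $\varphi$ is bounded and vanishes at infinity. Let $X'$ be an independent copy of $X$, with corresponding weight $w'$, and put $H=h(X)+h(X')$. Multiplying (3.5) by $(EZ(y))^2$ and using Lemma A.1, we obtain
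$$E\big[(\varphi(X_s)\cdot\varphi(X_s')-r)\,ww'\,1_A\big]=0\qquad\text{for all }A\in\sigma(H). \tag{3.6}$$

If $c\ne0$, then $h$ is unbounded, and we take $A=\{|H_s|>R\}$ with $R$ large. On this event, at least one of $X_s,X_s'$ is far from the origin. If $c=0$, we take
$$A=\{|\nabla h(X_s)|^2+|\nabla h(X_s')|^2<\epsilon\},$$
using the Frobenius norm. This event is determined by the trace of the quadratic variation of $H$.

In either case $P(A)>0$, and $|\varphi(X_s)\cdot\varphi(X_s')|$ can be made uniformly small on $A$. Hence (3.6) forces $r=0$. Lemma A.1 now gives $E[\varphi(X_s)w\mid h(X)]=0$. Since $h$ is injective, $\varphi(X_s)=0$ almost surely. As $v$ was arbitrary, $\nabla h=c$ everywhere. ∎

The third choice is an oscillation of fixed amplitude.

**Proposition 3.9.** *Assume (A2) and (A3). If $\xi$ is reciprocal or Gaussian, then $\nabla^2U$ is constant.*

*Proof.* We know that $\Omega$ is constant and that $h(x)=cx+h(0)$. Substituting $dW=dY-h\,ds$ in (3.4) gives
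$$\mathcal R_k'=-\frac12\int|ck|^2ds-\int\delta_kU\,ds+\int k_s\cdot\big\{\pi_Y(\nabla U(X_s))-c^\top c\,\xi_s\big\}\,ds .$$
Take a scalar $p$ with $\int_0^1p=0$ and $\int_0^1p^2=1$, and let $k_n=p_nv$. The first term is a constant independent of $n$, and the third tends to zero almost surely. The second tends to $\int_Ig_v(X_s)\,ds$, where
$$g_v(x)=U(x)-\int_0^1U(x+p(r)v)\,dr.$$
The function $g_v$ has at most linear growth. By the moment bound in Lemma 3.4, $g_v(X_s)$ is attainable, with $K=\Omega$. Lemmas 3.5 and 3.2 show that $g_v$ is constant for every $v$. Finally, $\epsilon^{-2}g_{\epsilon v}(x)\to-\frac12v\cdot\nabla^2U(x)v$ as $\epsilon\to0$. ∎

We turn to sufficiency. For any matrices $a$ and $c$, the Riccati equation in (1.2) has a symmetric solution on $[0,t]$ (see Kurisaki, 2026). Let $\mathbb O^x$ be the law of the process (1.2) started at $x$. Under $\mathbb O^x$, Gaussian regression on the final value gives
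$$\eta_s=\Phi_0(s)x+\Phi_1(s)\eta_t+B_s .$$
Here $B$ is a centered Gaussian process independent of $\eta_t$. The matrices $\Phi_0,\Phi_1$ and the law of $B$ do not depend on $x$. We call $B$ the *OU bridge* of $(a,c)$.

**Proposition 3.10.** *Suppose that (1.3) holds, with $h(x)=cx+h(0)$ and $\nabla U(x)=Qx+q$. Then there is a matrix $a$ with $a-a^\top=\Omega$ and $a^\top a=Q$. For any such $a$,*
$$\xi_s=\Phi_0(s)\xi_0+\Phi_1(s)\xi_t+B_s, \tag{3.7}$$
*where $B$ is an OU bridge of $(a,c)$ independent of $(\xi_0,\xi_t,Y)$. If $f$ is affine and $a=\nabla f$, then $\xi$ solves (1.2) with a Brownian motion independent of $(\xi_0,Y)$.*

*Proof.* We use a special case of a theorem of Willems (1971). Let $Q$ be symmetric, and suppose that
$$\int_0^T\big(|\dot k|^2+2\dot k\cdot Nk+k\cdot Qk\big)\,ds\ge0\qquad\text{for all }T>0,\ k\in H_0^1([0,T];\mathbb R^d).$$
Then $(S+N)^\top(S+N)=Q$ has a real symmetric solution $S$.

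In our case $f(x)-\frac12\Omega x$ is a gradient, and $|f(x)|^2=x\cdot Qx+O(1+|x|)$. Hence, as $R\to\infty$,
$$0\le R^{-2}\int_0^T|R\dot k-f(Rk)|^2ds\longrightarrow\int_0^T\big(|\dot k|^2-\dot k\cdot\Omega k+k\cdot Qk\big)\,ds.$$
The theorem applies with $N=-\Omega/2$, and $a=\Omega/2-S$ has the required properties.

Write $f(x)=ax+\nabla F(x)$ and $\Psi(s,x)=F(x)-\frac12x\cdot\phi(s)x$, so that $f(x)-(a+\phi)x=\nabla\Psi$. By the formulas of Girsanov and Itô, the law of $X$ given $X_0=x$ has the following density with respect to $\mathbb O^x$:
$$\exp\Big(F(X_t)-\Psi(0,x)-\int\Big\{U-\tfrac12X_s\cdot\dot\phi X_s-\tfrac12|(a+\phi)X_s|^2-\tfrac12\operatorname{tr}(a+\phi)\Big\}ds\Big).$$
The Riccati equation gives $x\cdot\dot\phi x+|(a+\phi)x|^2=|ax|^2+|cx|^2$. All quadratic terms under the integral therefore cancel when we multiply this density by $Z(y)$.

Under $\pi_y$ and given $X_0=x$, the law of $X$ is thus proportional to $e^{F(X_t)+\ell_y}\,\mathbb O^x$, where
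$$\ell_y=y_t\cdot cX_t-\int y_s\cdot c\,dX_s-\int(q+c^\top h(0))\cdot X_s\,ds.$$
Under $\mathbb O^x$, the variable $\ell_y$ is jointly Gaussian with the path. The factor $e^{\ell_y}$ translates $\mathbb O^x$ by $M_s(y)=\operatorname{Cov}_{\mathbb O^x}(X_s,\ell_y)$, which does not depend on $x$ and vanishes at $s=0$. The factor $e^{F(X_t)}$ does not affect the bridge. Hence
$$X_s=M_s(Y)+\Phi_0(s)X_0+\Phi_1(s)\big(X_t-M_t(Y)\big)+B_s, \tag{3.8}$$
with $B$ an OU bridge independent of $(X_0,X_t,Y)$. Subtracting the conditional mean gives (3.7).

If $f$ is affine and $a=\nabla f$, then $F$ is affine and can be included in $\ell_y$. With the resulting $M$, the process $X-M(Y)$ has conditional law $\mathbb O^{X_0}$ given $(X_0,Y)$. Its conditional mean given $Y$ solves (1.2) without noise. Subtracting this mean proves the last claim. ∎

We can now state the main theorem.

**Theorem 3.11.** *Assume (A1)–(A3) for a given $t>0$. The following are equivalent.*

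1. *The smoothing error $\{\xi_s\}_{0\le s\le t}$ is reciprocal.*
2. *The model is a Beneš–Yau model.*
3. *After a linear change of coordinates, $\xi$ has the form (3.7) for some $(a,c)$, with an OU bridge $B$ independent of $(\xi_0,\xi_t,Y)$.*

*All three hold if $\xi$ is a Gaussian process. The implications (2) ⇒ (3) ⇒ (1) require only (A1).*

*Proof.* If $\xi$ is reciprocal or Gaussian, Propositions 3.3, 3.6, 3.8 and 3.9 give (2). Proposition 3.10 gives (2) ⇒ (3). Under (3), the conditional law of $\xi_{[s,u]}$ given the path outside $(s,u)$ is that of the Markov process (1.2) pinned at $\xi_s$ and $\xi_u$. This gives (1). ∎

*Remark 1.* Condition (A2) cannot be dropped. If we append an independent, unobserved diffusion to a linear model, the error remains Markov whatever that diffusion is.

We do not know whether (A3) can be dropped. Under (A1) and (A2) alone, the proofs show that a reciprocal or Gaussian error forces $bb^\top$ and $\Omega$ to be constant and (3.5) to hold.

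## 4. Markov and Gaussian errors

We now derive characterizations of the Markov and Gaussian properties from the main theorem. Conditions (A1)–(A3) are assumed in both propositions.

**Proposition 4.1 (Deterministic initial state).** *If $X_0$ is deterministic, then $\xi$ is Markov if and only if the model is a Beneš–Yau model. In particular, let $d=m=1$ and $b=1$, and let $h$ be monotone and nonconstant. Then $\xi$ is Markov if and only if $h$ is affine and $f'+f^2$ is a polynomial of degree at most two.*

*Proof.* Markov processes are reciprocal. Conversely, since $\xi_0=0$, reciprocity for the intervals $[0,s]$ is the Markov property. Apply Theorem 3.11. ∎

*Remark 2.* For random $X_0$, the error of a Beneš–Yau model need not be Markov. In Section 2, let $X_0=\pm1$ with equal probabilities, and put
$$\rho=1/\cosh t,\qquad\theta_0=\int\alpha\,dY,\qquad\theta_1=\int\beta\,dY.$$
The Gaussian likelihood of $Y$ shows that the conditional weights of $(X_0,\varsigma)$ are proportional to $\exp(\rho x\varsigma+\theta_0x+\theta_1\varsigma)$. Hence $\mu_0$ lies between $\tanh(\theta_0-1)$ and $\tanh(\theta_0+1)$, and the same holds for $\hat\varsigma$ with $\theta_1$.

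By (2.1), the law of $\xi$ given $\xi_0=x$ has density $H(x,\xi_t)$ with respect to $\mathbb O^x$, where
$$H(x,z)=E\big[\exp\big(D(z-\rho x)-\tfrac12D^2\tanh t\big)\,\big|\,\xi_0=x\big].$$
Suppose that $\xi$ is Markov. Then the law of $\xi_t$ given $(\xi_0,\xi_{t/2})$ does not involve $\xi_0$, so $H(x,z)=H_0(x)H_1(z)$. By uniqueness of Laplace transforms, the law of $D$ given $\xi_0=x$ is proportional to $e^{\rho xD}$ times a fixed measure.

Since $|D|,|\xi_0|\le2$, the event $\{\frac12<|D|<\frac32\}=\{|\hat\varsigma|<\frac12\}$, which has positive probability, then has conditional probability at least some $\delta>0$ given $\xi_0$. Intersecting it with $\{|\xi_0|<1-\tanh R\}$ yields
$$P(|\theta_0|>R-1,\ |\theta_1|\le2)\ge\delta\,P(X_0\theta_0>R+1)\qquad\text{for all }R>1.$$
Given $(X_0,\varsigma)$, the vector $(\theta_0,\theta_1)$ is Gaussian, with a fixed nondegenerate covariance and positive correlation. The left side therefore decays at a strictly faster Gaussian rate than the right side. This is a contradiction.

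The nonlinear examples disappear when the signal is ergodic.

**Proposition 4.2 (Ergodic signals).** *Suppose that the signal equation has an invariant probability measure $\nu$ with a finite first moment. The following are equivalent:*

1. *$\xi$ is reciprocal;*
2. *$\xi$ is Markov;*
3. *$bb^\top$ is constant, and $f$ and $h$ are affine.*

*They hold whenever $\xi$ is Gaussian. If $X_0$ has law $\nu$, they are equivalent to $\xi$ being Gaussian, and the model is then linear Gaussian.*

*Proof.* Proposition 3.10 gives (3) ⇒ (2), and (2) ⇒ (1) always holds. If $\xi$ is reciprocal or Gaussian, Theorem 3.11 lets us assume $b=I_d$ and (1.3). We must show that $f$ is affine.

Since $\Omega$ is constant, $Lf=\Omega f+\nabla U=\Omega f+Qx+q$. The function $u(x)=(x,f(x))$ therefore satisfies
$$Lu=\mathcal Hu+\text{const},\qquad\mathcal H=\begin{pmatrix}0&I_d\\Q&\Omega\end{pmatrix}.$$
Let $P_s$ be the transition semigroup. Dynkin's formula and the invariance of $\nu$ give
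$$P_su-\nu(u)=e^{s\mathcal H}\big(u-\nu(u)\big).$$

The transition laws are all equivalent to Lebesgue measure. By Doob's theorem, they converge setwise to $\nu$, and $\nu$ is equivalent to them (Da Prato and Zabczyk, 1996, Theorem 4.2.1). Since $P_s$ is a contraction of $L^1(\nu)$, truncation gives $P_su\to\nu(u)$ in $L^1(\nu)$. The convergence holds almost everywhere along a subsequence. Hence $u(x)-\nu(u)$ lies in the stable subspace of $\mathcal H$ for almost every $x$, and by continuity for every $x$.

The characteristic polynomial of $\mathcal H$ is $\det(\lambda^2I_d-\lambda\Omega-Q)$. Transposition shows that it is even in $\lambda$, so the stable subspace has dimension at most $d$. The graph of $f$ thus lies in an affine subspace of dimension $d$, which means that $f$ is affine.

Under (3), the transition laws are Gaussian, and so is their limit $\nu$. If $X_0$ has law $\nu$, then $(X,Y)$ and $\xi$ are Gaussian. ∎

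## 5. Further Applications

- **Pathwise sampling.** In a Beneš–Yau model satisfying (A1), formula (3.8) reduces the sampling of a conditional path to the sampling of $(X_0,X_t)$. The infinite-dimensional part $B$ can be simulated from (1.2) before the data are collected, and reused for every data set.

- **Limits of Markov error models.** Bello et al. (1986) use a Markov model of the smoothing error to update an estimate when a second survey arrives. For the nonlinear ergodic systems covered by Proposition 4.2, no Markov or Gaussian law for $\xi$ is exact. With $d=m=1$ and $b=1$, examples are the double well $f(x)=-x+2\tanh x$ with $h(x)=x$, and the OU signal $f(x)=-x$ with $h(x)=\tanh x$. The conclusion holds for every $t>0$ and every initial law allowed by (A1).

- **Transfer between experiments.** Under (A1)–(A3), suppose that the error is reciprocal for one horizon, one sensor and one initial law. Then it is reciprocal for every horizon, every affine sensor and every initial law allowed by (A1). This is because the conditions on $f$ and $b$ in Theorem 3.11(2) involve none of these.

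## Appendix A. Lemma for Proposition 3.8

**Lemma A.1.** *Let $H$ be a continuous $\mathbb R^m$-valued process such that $\sup_s|H_s|$ has all exponential moments, and let $A\in L^2$. If $E[A\exp\int\dot y_s\cdot H_s\,ds]=0$ for every smooth $y\in\mathcal C$, then $E[A\mid H]=0$.*

*Proof.* Choose smooth $y^1,y^2,\dots$ whose derivatives are dense in $L^2[0,t]$, and put $N_j=\int\dot y^j\cdot H\,ds$. The image of the signed measure $A\,dP$ under $(N_1,\dots,N_n)$ has a vanishing Laplace transform. Hence $E[A\mid N_1,\dots,N_n]=0$. The $N_j$ generate $\sigma(H)$, so martingale convergence gives the result. ∎

## Appendix B. Proofs of Lemmas 3.4 and 3.7

*Proof of Lemma 3.4.* The first two derivatives of $f$ and $h$ are bounded. Hence $\Lambda_{\epsilon k}$ is differentiable in $L^2$ at $\epsilon=0$, with derivative
$$\int(\nabla f\,k-\dot k)\cdot dV+\int\nabla h\,k\cdot dW.$$
In the term containing $\dot k$, substitute $dV=dX-f\,ds$ and use
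$$\int\dot k\cdot f\,ds=-\int k\cdot(\nabla f\,dV+Lf\,ds).$$
The derivative becomes $T_k-\int\dot k\cdot dX$. By (3.1), $E[\Lambda_{\epsilon k}\mid\mathcal Y_t]=1$, so $\int\dot k\cdot d\mu=\hat T_k$. This proves (3.2), and also gives
$$\log\Lambda_k+\int\dot k\cdot d\xi\equiv\int\dot k_s\cdot f(X_s+k_s)\,ds-\hat T_k+\int\delta_kf\cdot dV+\int\delta_kh\cdot dW-\frac12\int\big(|\delta_kf|^2+|\delta_kh|^2\big)ds.$$

Put $\Theta(x,z)=\int_0^1z\cdot f(x+rz)\,dr$. Then
$$\nabla_z\Theta(x,z)=f(x+z)-\int_0^1r\,\Omega(x+rz)z\,dr.$$
The process $\Theta(X_s,k_s)$ vanishes at times $0$ and $t$. Itô's formula therefore gives
$$\int\nabla_z\Theta\cdot\dot k\,ds=-\int\nabla_x\Theta\cdot dV-\int L\Theta\,ds,$$
where $L$ acts on $x$. We obtain (3.3) with
$$\mathcal R_k=\int(\delta_kf-\nabla_x\Theta)\cdot dV+\int\delta_kh\cdot dW-\int\Big(L\Theta+\frac12|\delta_kf|^2+\frac12|\delta_kh|^2\Big)ds-\hat T_k.$$

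If $\Omega$ is constant, then
$$\nabla_x\Theta=\delta_kf-\Omega k,\qquad L\Theta+\tfrac12|\delta_kf|^2=\delta_kU-f\cdot\Omega k,\qquad Lf=\Omega f+\nabla U.$$
The last identity gives
$$T_k=\int\Omega k\cdot dX-\int k\cdot\nabla U\,ds+\int\nabla h\,k\cdot dW.$$
Substitution yields $\mathcal R_k=\int\Omega k\cdot d\xi+\mathcal R_k'$. The double integral in (3.3) is now deterministic, which proves the claim about $\mathcal R_k'$.

Both remainders are finite sums of terms of three kinds:

- stochastic integrals with integrands bounded by $C|k_s|$;
- Lebesgue integrals with integrands bounded by $C(1+X^*+|k_s|)|k_s|$;
- conditional expectations of such terms.

Each term tends to zero in $L^1$ as $\|k\|_{L^2}\to0$. Their exponential moments are bounded on $L^2$-bounded sets, by the exponential martingale inequality, the moments of $X^*$ and Jensen's inequality, respectively. Hölder's inequality completes the proof. ∎

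*Proof of Lemma 3.7.* Take $R_n\ge1$ with $R_n\to\infty$ and $h(R_nv)/R_n\to\kappa$. Divide $I$ into $n$ equal parts, and let $S_n$ consist of the first fraction $R_n^{-2}$ of each part. Choose smooth scalar functions $\rho_n$, supported in the interior of $I$, with $\|\rho_n-R_n1_{S_n}\|_{L^2}\to0$. Then
$$\|\rho_n\|_{L^1}\to0,\qquad\rho_n^2\,ds\to1_I\,ds\ \text{ weakly},\qquad\|h(\rho_nv)-h(0)-\rho_n\kappa\|_{L^2}\to0. \tag{B.1}$$
In particular, $k_n=\rho_nv$ tends weakly to zero in $L^2$. We use (3.4), with $K=\Omega$.

Let $g$ be Lipschitz, and put $D_zg(x)=g(x+z)-g(x)$. Then $|D_zg|\le C|z|$ and $|D_zg(x)-D_zg(0)|\le C\min(|x|,|z|)$. Hence
$$|D_zg(x)-D_zg(0)|^2+\big||D_zg(x)|^2-|D_zg(0)|^2\big|\le C|x||z|.$$
Apply this to $g=h$ and $g=f$. Since $D_z|f|^2=|D_zf|^2+2f\cdot D_zf$, we also get
$$|D_zU(x)-D_zU(0)|\le C(1+|x|)|z|.$$

By (B.1), the second integral in (3.4) is therefore a bounded deterministic sequence plus $o_P(1)$. The first is $\int\rho_n\kappa\cdot dW+o_P(1)$, and the term containing $\nabla U$ is $o_P(1)$. Moreover, for any interval $J$,
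$$\int_J\rho_n\,dW-\int_J\rho_n\,dY\to0\quad\text{in }L^2. \tag{B.2}$$
This lets us move $\int\rho_n\kappa\cdot dW$ inside the conditional expectation. With a bounded deterministic sequence $\lambda_n$, we obtain
$$\mathcal R_{k_n}'=\lambda_n+G_n+o_P(1),\qquad G_n=E\Big[\int\rho_n\varphi(X_s)\cdot dW_s\,\Big|\,\mathcal Y_t\Big].$$

Write $\hat\varphi_s=\pi_Y(\varphi(X_s))$. For a partition $(u_j)$ of $I$, put $N_{n,j}=\int_{u_j}^{u_{j+1}}\rho_n\,dW$. The Itô isometry, (B.1) and (B.2) give
$$\limsup_nE\Big|G_n-\sum_j\hat\varphi_{u_j}\cdot N_{n,j}\Big|^2\le\sum_j\int_{u_j}^{u_{j+1}}E|\varphi(X_s)-\varphi(X_{u_j})|^2ds.$$
The right side tends to zero with the mesh.

The $N_{n,j}$ are jointly Gaussian with $W$, and this whole family is independent of $X$. Their covariance with each $W_u$ tends to zero. They therefore converge stably to independent $N(0,(u_{j+1}-u_j)I_m)$ vectors that are independent of $(X,W)$.

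Refining the partition, we conclude that $\mathcal R_{k_n}'-\lambda_n$ converges stably to $(\int_I|\hat\varphi_s|^2ds)^{1/2}N$, where $N$ is an independent standard normal variable. The moment bound of Lemma 3.4 now gives, for every bounded function $A$ of $(X,W)$,
$$E\big[A\,e^{\mathcal R'_{k_n}-\lambda_n}\big]\longrightarrow E\Big[A\exp\Big(\frac12\int_I|\hat\varphi_s|^2ds\Big)\Big].$$
The exponentials on the left are bounded in $L^2$, so they converge weakly in $L^2$, as required. ∎

## References

Anderson, B. D. O., Bishop, A. N., Del Moral, P. and Palmier, C. (2021). Backward nonlinear smoothing diffusions. *Theory Probab. Appl.* 66, 245–262.

Badawi, F., Lindquist, A. and Pavon, M. (1979). A stochastic realization approach to the smoothing problem. *IEEE Trans. Automat. Control* 24, 878–888.

Bain, A. and Crisan, D. (2009). *Fundamentals of Stochastic Filtering*. Springer.

Bello, M. G., Willsky, A. S., Levy, B. C. and Castanon, D. A. (1986). Smoothing error dynamics and their use in the solution of smoothing and mapping problems. *IEEE Trans. Inform. Theory* 32, 483–495.

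Beneš, V. E. (1981). Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics* 5, 65–92.

Benjamini, I. and Lee, S. (1997). Conditioned diffusions which are Brownian bridges. *J. Theoret. Probab.* 10, 733–736.

Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*. Gordon and Breach.

Clark, J. M. C. and Crisan, D. (2005). On a robust version of the integral representation formula of nonlinear filtering. *Probab. Theory Related Fields* 133, 43–56.

Da Prato, G. and Zabczyk, J. (1996). *Ergodicity for Infinite Dimensional Systems*. Cambridge University Press.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kang, J., Dong, W. and Yau, S. S.-T. (2026). Finite-dimensional estimation algebras of nonmaximal rank: structure and realizations of non-Yau type. arXiv:2612.24645.

Kim, J. W. and Mehta, P. G. (2019). An optimal control derivation of nonlinear smoothing equations. arXiv:1904.01710.

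Krener, A. J. (1988). Reciprocal diffusions and stochastic differential equations of second order. *Stochastics* 24, 393–422.

Kurisaki, M. (2026). Pathwise representation of the smoothing distribution in continuous-time linear Gaussian models. arXiv:2601.01805.

Léonard, C., Rœlly, S. and Zambrini, J.-C. (2014). Reciprocal processes. A measure-theoretical point of view. *Probab. Surv.* 11, 237–269.

McShane, E. J. (1972). Stochastic differential equations and models of random processes. In *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, Vol. III.

Rœlly, S. and Thieullen, M. (2005). Duality formula for the bridges of a Brownian diffusion: application to gradient drifts. *Stochastic Process. Appl.* 115, 1677–1700.

Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control* 16, 621–634.

Yau, S. S.-T. (1994). Finite dimensional filters with nonlinear drift I: a class of filters including both Kalman–Bucy filters and Beneš filters. *J. Math. Systems Estim. Control* 4, 181–203.

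Yau, S. S.-T. and Hu, G.-Q. (2005). Classification of finite-dimensional estimation algebras of maximal rank with arbitrary state-space dimension and Mitter conjecture. *Internat. J. Control* 78, 689–705.
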